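# Sharp Thresholds for Rank Allocation in a Gaussian Model of Low-Rank Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive variants of low-rank adaptation (LoRA) use the training trajectory to decide how much rank each module should receive. Recent work treats this decision as a hypothesis test, but leaves open how much training a reliable decision requires. We answer this question for $L$ decoupled $n\times n$ modules with quadratic losses and independent Gaussian gradient noise. The target updates have bounded norm and rank at most a constant $K$. At most $R$ rank-one components are trained per step, where $R$ is a multiple of $K$. A correct allocation covers every singular component whose score is at least $\Delta\le1$, and exceeds no true rank.

Let $r=\max\{K,\lfloor R/L\rfloor\}$, and suppose that $n/r\to\infty$ with $L$ and $1/\Delta$ subpolynomial in $n/r$. We prove that, as $\Delta\to0$, the minimax number of steps needed for vanishing error is
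$$
(1+o(1))\max\Big\{1,\frac{KL}{R}\Big\}\frac{\log(n/r)}{2\Delta}.
$$
For fixed $\Delta$, we determine the leading constant when $R\ge KL$, and determine it within a factor $1+\Delta/2$ otherwise. The lower bound covers every optimizer and every pruning or regrowth rule that uses the gradients of the LoRA factors. The upper bound is attained by stochastic gradient descent in its small-initialization limit, followed by a test with finite-sample familywise error control. The main new tool is an approximate log-convexity of the marginal likelihood as a function of the rank.

## 1 Introduction

LoRA [1] fine-tunes a pretrained model by adding a product $BA$ of two thin matrices to selected weight matrices. Modules differ in how much adaptation they need, so methods such as AdaLoRA [2] and IGU-LoRA [3] distribute a rank budget according to importance scores computed during training.

Gao and Tan [4] proposed to treat this choice as statistical inference. Their method, StatLoRA, tests whether the limiting score of each component exceeds a threshold $\Delta$. It is calibrated by central limit theorems that assume the optimizer converges. They ask for simultaneous error control, for finite-sample calibration, and for procedures that can also reallocate rank.

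Behind these questions lies a more basic one. Allocation is useful because it saves training, so one wants to decide as early as possible. How early can any method decide? Can it gain by moving rank between modules, or by reusing the work spent on one component to certify the next? An analysis of one optimizer near its limit cannot settle this, because the allocation rule itself determines which gradients are observed.

### 1.1 Overview: The Cost of Rank Allocation

We study a Gaussian model in which a procedure may choose arbitrary LoRA factors at each step and observes their gradients. Training one rank-one component for one step costs one *rank-step*. In the regime described in the abstract, with $\Delta\to0$, our results give three conclusions.

First, each component must be paid for separately. Certifying that a module has rank $k$ requires
$$
(1-o(1))\,k\,\frac{\log n}{2\Delta}
$$
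rank-steps in the worst case. Consequently, adaptive reallocation cannot improve the minimax leading constant of a round-robin schedule.

Second, over-parameterization helps only through a logarithm. Once every module has rank $K$, raising its rank to $r$ replaces $\log n$ by $\log(n/r)$. This remains true when $r$ is a power of $n$.

Third, rank can be allocated before the update can be learned. When $R\ge KL$, no procedure obtains a nonvanishing correlation with a random threshold-level component until asymptotically twice the allocation time.

### 1.2 Related Literature and Contributions

Statistical work on LoRA rank includes the trajectory-based tests of [4], spectral tests for trained adapters [5], and sample complexity bounds for rank selection [6]. Xue et al. [7] characterize what one pair of factor gradients reveals about the full gradient. We study how this information accumulates under adaptive choices of the factors.

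The closest lower bounds concern matrix–vector queries to a fixed spiked matrix. Simchowitz, El Alaoui and Recht show that detecting one spike takes order $\log n$ queries [8], and that estimating $k$ spikes takes order $k\log n$ queries [9]. Kacham and Woodruff [10] give tradeoffs between rounds and measurements for recovery. These results do not identify leading constants. Estimation bounds also do not imply that *counting* the spikes is hard. For noiseless rank testing, see [11].

We use several earlier ideas. Tracking a determinant of overlaps comes from [9], although a different determinant is needed to obtain the constant here. Our log-convexity lemma extends the truncated second moment method to null hypotheses that already contain spikes. The covariance martingale in Section 3.2 is inspired by Eldan's stochastic localization [12], and Brownian interpolation of queries is also used in [13]. The training recursion is an unnormalized form of Oja's method, whose estimation error is studied in [14, 15]. The test combines sample splitting with Weyl's inequality.

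Our contributions, all within the model of Section 2, are as follows.

- We determine the minimax time for rank allocation to leading order when $\Delta\to0$ or $R\ge KL$, under Assumption 1 (Theorem 1).
- We prove a lower bound for testing rank $k-1$ against rank $k$ that is $k$ times the bound for a single component (Theorem 2).
- We prove a nonasymptotic detection bound for adapters of arbitrary rank (Theorem 3).
- We give a rank test that is valid after any optimizer, and a training procedure that makes it powerful at the threshold (Proposition 2 and Theorem 4).

### 1.3 Organization and Notation

Section 2 gives the model and the main theorem. Section 3 presents the lower bounds, Section 4 the test and the algorithm, and Section 5 concludes. Complete proofs are in the appendices.

We write $\|\cdot\|$ for Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. A standard Gaussian matrix has independent $\mathcal N(0,1)$ entries. Positive constants $c,C$ may change between occurrences and depend at most on the fixed rank $K$ or $k$. Throughout, $\theta=\sqrt\Delta$.

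## 2 LoRA Rank Allocation as a Sequential Decision Problem

### 2.1 Factor Gradients and Rank Budgets

Module $\ell\in\{1,\dots,L\}$ has an unknown target update $W_\ell\in\mathbb R^{n\times n}$. Its mini-batch loss at step $t$ is
$$
\tfrac12\|BA\|_F^2-\langle G_{\ell,t},BA\rangle,
\qquad G_{\ell,t}=W_\ell+Z_{\ell,t},
$$
where all entries of all $Z_{\ell,t}$ are independent $\mathcal N(0,1/n)$ variables. Up to a constant, the population loss is $\frac12\|BA-W_\ell\|_F^2$. The factor gradients are $(BA-G_{\ell,t})A^\top$ and $B^\top(BA-G_{\ell,t})$. Observing them is equivalent to observing
$$
G_{\ell,t}A^\top\quad\text{and}\quad B^\top G_{\ell,t}.\tag{1}
$$

At each step, a *procedure* chooses ranks $r_{\ell,t}\ge0$ with $\sum_\ell r_{\ell,t}\le R$. It then chooses factors of these inner dimensions and observes (1). All choices may depend on the past and on an independent random seed. Computation and storage are unrestricted. The definition includes AdamW combined with any rule for pruning, regrowing or reinitializing components from these observations. The *cost* spent on module $\ell$ is $\sum_t r_{\ell,t}$.

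### 2.2 Statistical Formulation and Main Theorem

As in [4], the score of a rank-one component is its squared Frobenius norm. We apply this score to the singular components of the target, so that it does not depend on a factorization. Define
$$
k_\Delta(W)=\#\{j:\sigma_j(W)^2\ge\Delta\},\qquad
\mathcal W=\{W:\operatorname{rank}W\le K,\ \|W\|\le2/\theta\}.
$$
An allocation $(\hat k_1,\dots,\hat k_L)$ is *correct* if
$$
k_\Delta(W_\ell)\le\hat k_\ell\le\operatorname{rank}W_\ell\qquad\text{for every }\ell.
$$
The *error* of a procedure is the supremum, over $W_1,\dots,W_L\in\mathcal W$, of the probability that its allocation is not correct.

**Assumption 1.** Put $r=\max\{K,\lfloor R/L\rfloor\}$ and $N=n/r$. We consider sequences of problems satisfying the following conditions.

- **(A1) Ranks.** $K$ is fixed, and $R$ is a positive multiple of $K$.
- **(A2) High dimension.** $N\to\infty$.
- **(A3) Modules and threshold.** $0<\Delta\le1$, and $\log L+\log(1/\Delta)=o(\log N)$.

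**Remarks.** Divisibility in (A1) is used only to schedule the algorithm. Condition (A2) allows any $r=o(n)$. The noise has spectral norm close to $2$, so small $\Delta$ means that a threshold-level component is much weaker than the noise in one gradient. The class $\mathcal W$ permits repeated singular values, widely different singular values, and components below the threshold.

Define
$$
T_+=\max\Big\{1,\frac{KL}R\Big\}\frac{\log N}{2\log(1+\Delta)},
\qquad
T_-=\max\Big\{\frac1{\log(1+\Delta)},\frac{KL}{R\Delta}\Big\}\frac{\log N}2 .
$$

**Theorem 1 (Threshold for rank allocation).** *Suppose that Assumption 1 holds, and fix $\epsilon\in(0,1/2]$.*

1. *There is a procedure that uses at most $(1+\epsilon+o(1))T_+$ steps and whose error tends to zero.*
2. *For large $N$, every procedure that uses at most $(1-\epsilon)T_-$ steps has error at least $c\epsilon^2$, where $c>0$ depends only on $K$.*

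We always have $1\le T_+/T_-\le1+\Delta/2$, and $T_+=T_-$ when $R\ge KL$. Theorem 1 therefore gives the leading constant whenever $\Delta\to0$ or $R\ge KL$. It is deduced in Appendix A.6 from the next three theorems.

## 3 Lower Bounds for Adaptive Procedures

This section concerns one module. Let $\mathbb P_k$ describe the experiment in which
$$
W=\frac\theta nUV^\top,\qquad U,V\in\mathbb R^{n\times k}\text{ independent standard Gaussian matrices}.\tag{2}
$$
Under $\mathbb P_0$ the target is zero. For fixed $k$, the nonzero singular values in (2) are $\theta(1+o(1))$ with probability tending to one. The *transcript* consists of the seed, the queries and the answers.

### 3.1 The Cost of Certifying Several Components

**Theorem 2 (Cost of certifying rank $k$).** *Fix $k\ge1$ and $\epsilon>0$. Let $n\to\infty$ with $n^{-o(1)}\le\Delta\le2$. Suppose that a procedure always has cost at most*
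$$
S\le(1-\epsilon)\,k\,\frac{\log n}{2\Delta}.
$$
*Then, uniformly over such procedures and all events $\mathcal A$ determined by the transcript,*
$$
\mathbb P_k(\mathcal A)\le C\sqrt{\mathbb P_{k-1}(\mathcal A)}+o(1),
$$
*where $C$ depends only on $k$.*

*Proof sketch.* The proof is in Appendix A.3. A complex determinant measures the overlap between the target and the explored subspaces. It grows by a factor of at most $e^{(1+o(1))\Delta}$ per rank-step, so some combination of the $k$ components has squared overlap well below $n^{-1/2}$. Below this level, the weakly explored components contribute almost multiplicatively to the likelihood. Cauchy–Schwarz then bounds the rank-$k$ likelihood by the geometric mean of the rank-$(k-1)$ and rank-$(k+1)$ likelihoods.

Thus a level-$\alpha$ test has power at most $C\sqrt\alpha+o(1)$. The usual reduction, which reveals the first $k-1$ components to the procedure, would lose the factor $k$. Our argument allows the procedure to learn some components well, and to choose adaptively which ones.

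### 3.2 The Value of Over-Parameterization

**Theorem 3 (Detection with adapters of arbitrary rank).** *Let $\Delta\le2$ and $r\ge1$. For every procedure that uses $T\ge1$ steps of rank at most $r$, the laws of the transcript satisfy*
$$
d_{\mathrm{TV}}(\mathbb P_0,\mathbb P_1)\le CT^2(1+\Delta)^T\sqrt{r/n},
$$
*where $C$ is an absolute constant.*

*Proof sketch.* The proof is in Appendix A.4. We interpolate the observations in continuous time and bound the likelihood ratio from below with a Gaussian variational distribution. Its covariance is a martingale, chosen so that the leading terms in the variational error cancel. A weighted Frobenius norm controls the remainder.

### 3.3 Comparison with Estimation

The following bound, in the spirit of [8, 9], puts the allocation time in context. Its proof is in Appendix B.3.

**Proposition 1.** *Under $\mathbb P_1$, any output $\widehat W$ with $\|\widehat W\|_F\le1$, computed from $T$ steps of rank at most $r$, satisfies*
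$$
\mathbb E\langle\widehat W,W\rangle\le2\theta\sqrt{(1+\Delta)^T\,r/n}.
$$

Under Assumption 1, one module can receive rank at most $R\le2rL$. If $R\ge KL$, the expected correlation $\mathbb E\langle\widehat W,W\rangle/\theta$ is therefore at most $N^{-1/4+o(1)}$ at time $T_+$. The bound still tends to zero at time $(2-\epsilon)T_+$.

## 4 Hypothesis Testing at the Threshold

### 4.1 A Finite-Sample Rank Test

Suppose that each module has factors $B_\ell,A_\ell$ of inner dimension at most $r$. Let $P_\ell,Q_\ell$ be orthonormal bases of the ranges of $B_\ell,A_\ell^\top$. One further gradient, on a fresh mini-batch $G_\ell$, determines $P_\ell^\top G_\ell Q_\ell$. For a level $\alpha\in(0,1)$, set
$$
\hat k_\ell=\#\{j:\sigma_j(P_\ell^\top G_\ell Q_\ell)>c_\alpha\},
\qquad
c_\alpha=\frac{2\sqrt r+\sqrt{2\log(L/\alpha)}}{\sqrt n}.\tag{3}
$$
The test is unchanged when $(B,A)$ is replaced by $(BM,M^{-1}A)$ for an invertible $M$.

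**Proposition 2 (Familywise error control).** *For every $n$, all targets, and every training procedure preceding the test,*
$$
\mathbb P(\hat k_\ell>\operatorname{rank}W_\ell\text{ for some }\ell)\le\alpha .
$$

The proof is in Appendix B.4. Only the power of the test depends on the optimizer.

### 4.2 The Allocation Algorithm

**Algorithm 1.** The inputs are $\Delta,K,R,\alpha$ and $\epsilon$.

1. Set $r=\max\{K,\lfloor R/L\rfloor\}$ and $T=\big\lceil(1+\epsilon)\log N/(2\log(1+\Delta))\big\rceil$.
2. In each module, set $B_0=0$ and draw $A_0\in\mathbb R^{r\times n}$ with independent $\mathcal N(0,1/n)$ entries.
3. In each module, perform $T$ updates
$$
B_t=B_{t-1}+\theta G_tA_{t-1}^\top,\qquad A_t=A_{t-1}+\theta B_{t-1}^\top G_t.\tag{4}
$$
4. Use one more gradient in each module and return (3).

If $R\ge KL$, all modules run in parallel. Otherwise, they are served cyclically, $R/K$ at a time.

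Recursion (4) is stochastic gradient descent with step size $\theta$ and with the known term $BA$ removed from the residual. After rescaling, it is the limit of ordinary LoRA-SGD as the initialization scale tends to zero.

**Theorem 4 (Power at the threshold).** *Suppose that Assumption 1 holds, that $\epsilon\in(0,1/2]$ is fixed, and that $\log(1/\alpha)=o(\log N)$. Then Algorithm 1 has error at most $\alpha+o(1)$.*

*Proof sketch.* The proof is in Appendix A.5. Each update multiplies a component above the threshold by at least about $1+\Delta$, while noise multiplies the norm by about $\sqrt{1+\Delta}$. The squared overlaps start near $N^{-1}$, and the test needs them only to exceed $N^{-1/2}$. A cone argument handles components that saturate early. Time reversal shows that the iterates retain all the required directions.

## 5 Conclusion and Discussion

In the Gaussian model, and under Assumption 1, we have determined how many steps rank allocation takes when $\Delta\to0$ or $R\ge KL$. With a scarce budget, the time is proportional to the number of components to be certified. With an ample budget, it depends on the adapter rank only through $\log(n/r)$. In both cases a simple training rule and a finite-sample test attain the minimax leading constant.

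The model has limitations. Its losses are quadratic and decoupled, and its noise is isotropic, Gaussian and of known variance. Procedures see only factor gradients, so methods that form full weight gradients or inspect activations are not covered. The budget limits the components trained per step and does not limit storage. We report no experiments.

Three questions remain. For fixed $\Delta$ and $R<KL$, our bounds differ by a factor of at most $1+\Delta/2$. Reallocation cannot improve the worst case to leading order as $\Delta\to0$, but it may help on a given rank profile, and the optimal cost for each profile is open. Finally, it would be useful to know whether AdamW attains the same threshold.

## References

[1] E. Hu et al. LoRA: Low-rank adaptation of large language models. ICLR, 2022.

[2] Q. Zhang et al. Adaptive budget allocation for parameter-efficient fine-tuning. ICLR, 2023.

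[3] X. Cui et al. IGU-LoRA: Adaptive rank allocation via integrated gradients and uncertainty-aware scoring. arXiv:2603.13792.

[4] Y. Gao and V. Y. F. Tan. Statistical inference for rank allocation in low-rank adaptation. arXiv:2607.20205.

[5] M. Ahnouch and L. Elaachak. Spectral rank certification for foundation model adapters. arXiv:2608.15351.

[6] Arunan J. Tight sample complexity for low-rank adaptation: Matching bounds and rank selection. arXiv:2607.27680.

[7] P. Xue, G. Fan, G.-Y. Chen and X. Chen. From what is used to what is missing: Rethinking dynamic rank in LoRA. arXiv:2611.07349.

[8] M. Simchowitz, A. El Alaoui and B. Recht. On the gap between strict-saddles and true convexity: An Ω(log d) lower bound for eigenvector approximation. arXiv:1704.04548.

[9] M. Simchowitz, A. El Alaoui and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC, 2018.

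[10] P. Kacham and D. Woodruff. Lower bounds on adaptive sensing for matrix recovery. arXiv:2311.17281.

[11] X. Sun, D. Woodruff, G. Yang and J. Zhang. Querying a matrix through matrix-vector products. ICALP, 2019.

[12] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. Geometric and Functional Analysis, 2013.

[13] Optimal observation time and query complexity for spherical tensor PCA. arXiv:2612.43030.

[14] Z. Allen-Zhu and Y. Li. First efficient convergence for streaming k-PCA. FOCS, 2017.

[15] D. Huang, J. Niles-Weed and R. Ward. Streaming k-PCA: Efficient guarantees for Oja's algorithm, beyond rank-one updates. COLT, 2021.

[16] K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces, vol. 1, 2001.

[17] A. Edelman and N. R. Rao. Random matrix theory. Acta Numerica, 2005.

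## Appendix A. Proofs of Main Theorems

### A.1 Preparation Lemmas

**Lemma 1.** *Let $\Gamma$ be an $a\times b$ standard Gaussian matrix with $a\ge b$, and let $x>0$. Each of the events*
$$
\sigma_1(\Gamma)>\sqrt a+\sqrt b+x,\qquad\sigma_b(\Gamma)<\sqrt a-\sqrt b-x
$$
*has probability at most $e^{-x^2/2}$. Moreover, $\mathbb P(\sigma_b(\Gamma)\le x\sqrt a)\le2b^2x$.*

*Proof.* The first statement is [16, Theorem II.13]. For the second, $\sqrt b\,\sigma_b(\Gamma)$ is at least the smallest distance from a column to the span of the others. Each distance has law $\chi_h$ with $h=a-b+1\ge a/b$. Apply the Chernoff bound $\mathbb P(\chi_h\le y\sqrt h)\le2y$ with $y=bx$, and take a union bound. ∎

**Lemma 2 (Split queries).** *For lower bounds, we may assume that a rank-$s$ query consists of two $n\times s$ matrices $P,Q$ with orthonormal columns, and returns*
$$
Y=WQ+\Xi,\qquad Y'=W^\top P+\Xi',
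$$
*where all entries of $\Xi,\Xi'$ are fresh independent $\mathcal N(0,1/n)$ variables.*

*Proof.* Choose $P,Q$ whose ranges contain those of $B,A^\top$. Put $\widetilde G=YQ^\top+PY'^\top(I-QQ^\top)$. Since $ZQ$ and $P^\top Z(I-QQ^\top)$ are independent, $(\widetilde GQ,P^\top\widetilde G)$ has the law of $(GQ,P^\top G)$. Hence (1) can be simulated. ∎

### A.2 Main Lemmas

The following lemmas are proved in Appendix B.

**Lemma 3 (Log-convexity in the rank).** *Let $q\ge k+1$. Let $\Phi$ be twice continuously differentiable on the positive semidefinite $q\times q$ matrices, with $|\nabla^2\Phi(M)[H,H]|\le\beta\|H\|_F^2$ for some $\beta>0$. Put $\Lambda_d=\mathbb E\,e^{\Phi(X_dX_d^\top)}$, where $X_d$ is a $q\times d$ standard Gaussian matrix. Then*
$$
\mathbb E\Big[e^{\Phi(X_kX_k^\top)}\,\mathbf 1\{\sigma_k(X_k)\le c\beta^{-1/4}\}\Big]\le C\sqrt{\Lambda_{k-1}\Lambda_{k+1}},
$$
*where $c,C$ depend only on $k$.*

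**Lemma 4 (A complex determinant).** *For positive definite $k\times k$ matrices, define $\mathcal D(H_1,H_2)=|\det(H_1+\mathrm iH_2)|$. This function is symmetric in its arguments, and $\det(H_1+H_2)\le2^{k/2}\mathcal D(H_1,H_2)$. If $ww^\top\preceq H_1$ and $\nu\ge0$, then*
$$
\mathcal D(H_1,H_2+\nu ww^\top)\le e^{\nu/2}\,\mathcal D(H_1,H_2).
$$

### A.3 Proof of Theorem 2

Take $S$ to be an integer. By Lemma 2, it suffices to consider $2S$ sequential queries with unit vectors. A right query $q$ returns $y=Wq+\xi$, and a left query $p$ returns $y'=W^\top p+\xi'$. We may condition on the seed, since the bounds below are uniform and the square root is concave.

The *left explored space* is spanned by the vectors $p$ and $y$ seen so far. Whenever a new $p$ lies outside this space, record its normalized orthogonal component $e$. At the end, adjoin further orthonormal vectors $e$, chosen from the transcript, until the dimension is $m=2S+k$. The space is then spanned by the vectors $e$ and $y$. Define the right explored space symmetrically. Let $E_1,E_2$ be orthonormal bases of the final spaces, and put
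$$
X=\begin{pmatrix}E_1^\top U\\E_2^\top V\end{pmatrix}.
$$
Note that $m=n^{o(1)}$.

**Step 1: the likelihood.** Put $J=\sum yq^\top+\sum py'^\top$, $\mathsf P=\sum pp^\top$ and $\mathsf Q=\sum qq^\top$. For a fixed $W$, the likelihood ratio of the transcript relative to $\mathbb P_0$ is
$$
\exp\Big\{n\langle J,W\rangle-\tfrac n2\operatorname{tr}(W\mathsf QW^\top)-\tfrac n2\operatorname{tr}(W^\top\mathsf PW)\Big\}.\tag{5}
$$
Under (2), the part $U_\perp$ of $U$ orthogonal to the left explored space enters (5) only through the factor
$$
\exp\Big\{-\frac\Delta{2n}\operatorname{tr}\big(U_\perp V^\top\mathsf QVU_\perp^\top\big)\Big\}.\tag{6}
$$
The symmetric statement holds for $V_\perp$.

Fix a transcript, express $J,\mathsf P,\mathsf Q$ in the bases $E_1,E_2$, and integrate out $U_\perp,V_\perp$. For every rank $d$, we obtain
$$
\frac{d\mathbb P_d}{d\mathbb P_0}=\Lambda_d=\mathbb E\,e^{\Phi(X_dX_d^\top)},
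$$
where $X_d$ is a $2m\times d$ standard Gaussian matrix and
$$
\begin{aligned}
\Phi(M)={}&\theta\langle J,M_{12}\rangle-\frac\Delta{2n}\Big(\|M_{12}\mathsf Q^{1/2}\|_F^2+\|\mathsf P^{1/2}M_{12}\|_F^2\Big)\\
&-\frac{n-m}2\Big[\log\det\big(I+\tfrac\Delta n\mathsf Q^{1/2}M_{22}\mathsf Q^{1/2}\big)+\log\det\big(I+\tfrac\Delta n\mathsf P^{1/2}M_{11}\mathsf P^{1/2}\big)\Big].
\end{aligned}
$$
The function $\Phi$ does not depend on $d$. Since $\Delta(\|\mathsf P\|+\|\mathsf Q\|)\le2\Delta S\le k\log n$, it satisfies the hypothesis of Lemma 3 with $\beta=C(\log n)^2/n$. Apply that lemma to each transcript, and then use Cauchy–Schwarz and $\mathbb E_0\Lambda_{k+1}=1$. This gives
$$
\mathbb P_k\Big(\mathcal A,\ \sigma_k(X)^2\le\frac{c\sqrt n}{\log n}\Big)
\le C\,\mathbb E_0\Big[\mathbf 1_{\mathcal A}\sqrt{\Lambda_{k-1}\Lambda_{k+1}}\Big]
\le C\sqrt{\mathbb P_{k-1}(\mathcal A)}.\tag{7}
$$
It remains to show that the condition on $\sigma_k(X)$ holds with $\mathbb P_k$-probability tending to one.

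**Step 2: overlap with the explored spaces.** Put $\lambda=\log n$. Apply (6) at the moment when a vector $e$ is chosen. Given the past and $V$, the vector $U^\top e$ is centered Gaussian with covariance at most $I$. Gaussian tail bounds and a union bound now show that the following estimates, and their right-hand analogues, hold with probability $1-o(1)$:
$$
\|U^\top U/n-I\|\le\lambda/\sqrt n,\qquad\|U^\top e\|\le\lambda,\qquad\|U^\top\xi_a\|\le\lambda,
$$
$$
|\xi_a^\top\xi_b-\mathbf 1\{a=b\}|\le\lambda/\sqrt n,\qquad
|e^\top\xi_a|\le\lambda/\sqrt n\quad\text{whenever }e\text{ precedes }\xi_a.
$$
We work on this event.

At any moment, let $F$ have the current vectors $e$ and $y$ as columns. Each $e$ is orthogonal to all earlier columns. Also, $|e^\top Wq|$ and $|\xi_a^\top Wq|$ are at most $C\lambda/\sqrt n$ for every unit $q$. The Gram matrix of the signal parts $Wq$ is positive semidefinite. Therefore
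$$
F^\top F\succeq(1-n^{-1/2+o(1)})I,
$$
and the projection $\Pi_1$ onto the left explored space satisfies $\Pi_1\preceq(1+n^{-1/3})FF^\top$.

Next, $U^\top y=\theta V^\top q+O(\lambda)$. Using $(a+b)(a+b)^\top\preceq(1+1/\lambda)aa^\top+(1+\lambda)bb^\top$, we obtain, for large $n$,
$$
U^\top\Pi_1U\preceq H_1:=m\lambda^4I+\nu\sum_qV^\top qq^\top V,\qquad\nu=\Delta(1+2/\lambda).\tag{8}
$$
The sum is over the right queries answered so far. Symmetrically,
$$
V^\top\Pi_2V\preceq H_2:=m\lambda^4I+\nu\sum_pU^\top pp^\top U.
$$

**Step 3: growth of the determinant.** Apply (8) just after a new left query $p$ has been adjoined. It shows that $w=U^\top p$ satisfies $ww^\top\preceq H_1$. Answering this query replaces $H_2$ by $H_2+\nu ww^\top$. By Lemma 4, $\mathcal D(H_1,H_2)$ grows by a factor of at most $e^{\nu/2}$. The same holds for a right query.

At the end, $X^\top X\preceq H_1+H_2$, and hence
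$$
\sigma_k(X)^2\le\det(H_1+H_2)^{1/k}\le2m\lambda^4e^{\nu S/k}\le n^{(1-\epsilon)/2+o(1)}.
$$
For large $n$ this is less than $c\sqrt n/\log n$. Together with (7), it proves the theorem. ∎

### A.4 Proof of Theorem 3

Put $\eta=c_0/T$, where $c_0$ is a small absolute constant. We may assume that $r\le\eta^2n$, since otherwise the claim is trivial. Use split queries, enlarged to rank exactly $r$.

**Step 1: interpolation.** Write $W=\theta uv^\top/n$, $x=(u,v)\sim\mathcal N(0,I_{2n})$ and $\varepsilon^2=\Delta/n$. At step $t$, let $\Pi=P_tP_t^\top\oplus Q_tQ_t^\top$. After multiplication by $\sqrt n$, the observations are
$$
\tfrac12x^\top F_ix+\mathcal N(0,1),\qquad F_i=\varepsilon(ab^\top+ba^\top).
$$
Here $b$ runs over the $2r$ query vectors, each placed in its own half of $\mathbb R^{2n}$, and $a$ runs over the coordinate vectors of the other half.

Realize these observations as the increments over $(t-1,t]$ of processes $y_i$ with drift $\frac12x^\top F_ix$ and independent standard Brownian noise. Under $\mathbb P_0$, the $y_i$ are Brownian motions. The log-likelihood of $x$ at time $s$ is
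$$
\ell_s(x)=\tfrac12x^\top J_sx-\tfrac18\int_0^s\sum_i(x^\top F_{i,s'}x)^2\,ds',\qquad J_s=\sum_i\int_0^sF_i\,dy_i.
$$

Under $\mathbb P_0$, define
$$
\Sigma_0=I,\qquad d\Sigma=\sum_i\Gamma_i\,dy_i,\qquad\Gamma_i=\Sigma F_i\Sigma,\qquad D=\Sigma-I.
$$
Stop at $\tau=T\wedge\inf\{s:\|D_s\|_F\ge\eta\sqrt n\}$. Until then, $\|\Sigma\|\le2\eta\sqrt n$. Itô's formula gives
$$
d\log\det\Sigma=\sum_i\operatorname{tr}(F_i\Sigma)\,dy_i-\tfrac12\omega\,ds,\qquad\omega=\sum_i\operatorname{tr}(F_i\Sigma F_i\Sigma).
$$
These coefficients are bounded, so $\Sigma$ stays positive definite up to $\tau$. All stopped stochastic integrals below are martingales, because $\Sigma$ is bounded and $J$ is square integrable.

**Step 2: growth of the covariance.** Put $\nu=\Delta(1+1/T)$. During step $t$, let $H=I+\nu(t-s)\Pi$, and write $\tilde a=H^{1/2}\Sigma a$ and $\tilde b=H^{1/2}\Sigma b$. For each fixed $b$,
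$$
\sum_a\|\tilde a\|^2\le\big(\sqrt{n+\nu r}+\sqrt{1+\nu}\,\eta\sqrt n\big)^2\le(1+C\eta)n,
\qquad
\sum_a\langle\tilde a,\tilde b\rangle^2\le C\eta^2n\|\tilde b\|^2.
$$
It follows that
$$
\sum_i\|H^{1/2}\Gamma_iH^{1/2}\|_F^2
=2\varepsilon^2\sum_{a,b}\big(\|\tilde a\|^2\|\tilde b\|^2+\langle\tilde a,\tilde b\rangle^2\big)
\le2\Delta(1+C\eta)\|H^{1/2}\Sigma\Pi\|_F^2.\tag{9}
$$
The drift of $\|H^{1/2}DH^{1/2}\|_F^2$ equals the left side of (9) minus $2\nu\|H^{1/2}D\Pi\|_F^2$. Moreover,
$$
\|H^{1/2}\Sigma\Pi\|_F^2\le(1+\eta)\|H^{1/2}D\Pi\|_F^2+Cr/\eta.
$$
Choose $c_0$ so that $(1+C\eta)(1+\eta)\le1+1/T$. The drift is then at most $CrT$.

Let $g_t=\sup_{s\le t}\mathbb E_0\|D_{s\wedge\tau}\|_F^2$. Since $I\preceq H\preceq(1+\nu)I$, we have $g_t\le(1+\nu)^2g_{t-1}+CrT$. Consequently,
$$
g_T\le CrT^2(1+\Delta)^{2T},\qquad
\mathbb P_0(\tau<T)\le Cz,\qquad z:=T^4(1+\Delta)^{2T}r/n.\tag{10}
$$

**Step 3: the variational bound.** Let $\Lambda_s=\int e^{\ell_s}\,d\mathcal N(0,I)$ be the likelihood ratio at time $s$. Jensen's inequality under $\mathcal N(0,\Sigma_s)$ gives $-\log\Lambda_s\le\Psi_s$, where
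$$
\Psi_s=\tfrac12(\operatorname{tr}\Sigma_s-2n-\log\det\Sigma_s)-\tfrac12\operatorname{tr}(J_s\Sigma_s)+\int_0^sq_{s'}(\Sigma_s)\,ds',
$$
$$
q_{s'}(M)=\tfrac18\sum_i\Big[(\operatorname{tr}F_{i,s'}M)^2+2\operatorname{tr}(F_{i,s'}MF_{i,s'}M)\Big].
$$
The first two terms of $\Psi$ have drifts $\omega/4$ and $-\omega/2$. Since $q_{s'}$ is quadratic, the third has drift $q_s(\Sigma)+\int_0^s\sum_iq_{s'}(\Gamma_i)\,ds'$. The term $q_s(\Sigma)$ contains $\omega/4$, so the multiples of $\omega$ cancel. The drift of $\Psi$ is therefore
$$
\tfrac18\sum_i(\operatorname{tr}F_i\Sigma)^2+\int_0^s\sum_iq_{s'}(\Gamma_i)\,ds'.\tag{11}
$$

The first term in (11) is at most $\frac12\varepsilon^2\|\Sigma\Pi\|_F^2$. For the second, let $\Pi^1,\Pi^2$ project onto the left and right query vectors at time $s'$, and let $E^1,E^2$ project onto the respective opposite halves. Expanding $F_{i,s'}$ gives
$$
q_{s'}(M)=\varepsilon^2\sum_{j=1}^2\Big[\|E^jM\Pi^j\|_F^2+\tfrac12\operatorname{tr}(E^jM)\operatorname{tr}(\Pi^jM)\Big].
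$$
The computation in (9), with $H=I$, gives $\sum_i\|\Gamma_i\|_F^2\le C\|\Sigma\Pi\|_F^2$. For any orthogonal projection $E$,
$$
\sum_i(\operatorname{tr}E\Gamma_i)^2=4\varepsilon^2\sum_{a,b}(a^\top\Sigma E\Sigma b)^2\le4\varepsilon^2\|\Sigma\|^2\|\Sigma\Pi\|_F^2\le C\|\Sigma\Pi\|_F^2.
$$
Hence (11) is at most $CT(\|D\|_F^2+r)/n$. Since $\Psi_0=0$, (10) yields $\mathbb E_0[-\log\Lambda_\tau]\le Cz$.

**Step 4: conclusion.** By Pinsker's inequality, the two experiments stopped at $\tau$ are within $C\sqrt z$ in total variation. For any transcript event $\mathcal A$, the event $\mathcal A\cap\{\tau=T\}$ is determined by time $\tau$. Thus
$$
\mathbb P_0(\mathcal A)-\mathbb P_1(\mathcal A)\le\mathbb P_0(\tau<T)+C\sqrt z\le Cz+C\sqrt z.
$$
Total variation is at most one, so the claim follows. ∎

### A.5 Proof of Theorem 4

Fix a module with $k=k_\Delta(W)\ge1$. In this proof, *with high probability* means with probability $1-o(1/L)$, uniformly in $W\in\mathcal W$. Put
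$$
\rho=\sqrt{1+\Delta},\qquad\delta=N^{-1/2}\log N,\qquad p=N^{-1/10}.
$$
The quantities $T$, $L$ and $1/\Delta$ are $N^{o(1)}$, and $\rho^T=N^{(1+\epsilon)/4+o(1)}$. All inequalities are for large $N$.

Let $\mathcal M$ and $\mathcal Z_t$ be the symmetric dilations of $W$ and $Z_t$. For example, $\mathcal M=\begin{pmatrix}0&W\\W^\top&0\end{pmatrix}$. With $X_t=\begin{pmatrix}B_t\\A_t^\top\end{pmatrix}$, recursion (4) becomes
$$
X_t=(I+\theta\mathcal M+\theta\mathcal Z_t)X_{t-1}.\tag{12}
$$
A singular triple $(\sigma_j,u_j,v_j)$ of $W$ gives eigenvectors $(u_j,\pm v_j)/\sqrt2$ of $\mathcal M$, with eigenvalues $\pm\sigma_j$. Let $\Pi_{\rm s},\Pi_{\rm w},\Pi_-$ project onto the eigenvalues in $[\theta,\infty)$, $(0,\theta)$ and $(-\infty,0)$. On these three spaces, the spectrum of $I+\theta\mathcal M$ lies in $[\rho^2,3]$, $[1,\rho^2]$ and $[-1,1]$, respectively.

**Step 1: one-step estimates.** Run (12) from any $X_0$ that has at most $r$ columns and is independent of the noise. The space $\operatorname{ran}X_{t-1}+\operatorname{ran}\mathcal M$ is independent of $Z_t$, and its projection onto each half has dimension at most $2r$. By Lemma 1, with high probability,
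$$
|y^\top\mathcal Z_tx|\le\delta,\qquad\big|\|\mathcal Z_tx\|^2-1\big|\le\delta
$$
for every $t\le T$ and all unit vectors $x,y$ in that space.

Consider any nonzero trajectory $x_t=X_th$. Let $s_t,w_t,m_t$ be the norms of its projections by $\Pi_{\rm s},\Pi_{\rm w},\Pi_-$, each divided by $\|x_t\|$. After scaling so that $\|x_t\|=1$, we have
$$
\rho^2-m_t^2-7\delta\le\|x_{t+1}\|^2\le\rho^2+8s_t^2+8w_t^2+7\delta,\tag{13}
$$
$$
\|\Pi_{\rm s}x_{t+1}\|\ge\rho^2s_t-\delta,\qquad
\|\Pi_{\rm w}x_{t+1}\|\le\rho^2w_t+\delta,\qquad
\|\Pi_-x_{t+1}\|\le m_t+\delta.\tag{14}
$$
These bounds hold simultaneously for all $h$.

**Step 2: an invariant cone.** Suppose that $w_0,m_0\le\delta$. By induction, $m_t\le(t+1)\delta$, and the left side of (13) is at least $\rho^2-8\delta\ge1$. It follows that $w_{t+1}\le\rho(1+8\delta)w_t+\delta$, so
$$
w_t\le2(T+1)\delta\rho^T\le p.
$$
Consequently,
$$
s_{t+1}\ge\frac{\rho^2s_t-\delta}{\sqrt{\rho^2+8s_t^2+9p^2}}.
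$$
The right side increases with $s_t$. At $s_t=p$ it is at least $p$, because $\delta/p$ and $p^2$ are $o(\Delta)$. Thus $s_t\ge p$ implies $s_{t+1}\ge p$.

If instead $s_t<p$ throughout, then (13) and $Tp^2\to0$ give $\|x_T\|\le2\rho^T\|x_0\|$. In either case,
$$
s_T\ge\min\Big\{p,\ \frac{\|\Pi_{\rm s}x_T\|}{2\rho^T\|x_0\|}\Big\}.\tag{15}
$$

**Step 3: time reversal.** Let $\mathcal T$ be the product of the $T$ matrices in (12), and let $U_{\rm s}$ be an orthonormal basis of $\operatorname{ran}\Pi_{\rm s}$. First apply Steps 1 and 2 with $X_0=U_{\rm s}$. Then $s_t\ge p$ for all $t$, and (14) gives
$$
\|\Pi_{\rm s}x_T\|\ge(\rho^2-\delta/p)^T\|x_0\|\ge\tfrac12\rho^{2T}\|x_0\|.
$$
The lower half of $x_T$ has norm at least $(\|\Pi_{\rm s}x_T\|-\|\Pi_-x_T\|)/\sqrt2$, and $m_T=o(p)$. Hence the lower half of $\mathcal TU_{\rm s}$ has least singular value at least $\rho^{2T}/4$ with high probability.

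The factors of $\mathcal T$ are symmetric, independent and identically distributed. Therefore $\mathcal T^\top$ has the same law as $\mathcal T$, and the same bound holds for the lower half $Y$ of $\mathcal T^\top U_{\rm s}$.

Now use the initialization of Algorithm 1. Then $U_{\rm s}^\top X_T=Y^\top A_0^\top$. Given $\mathcal T$, this matrix has the law of $(Y^\top Y)^{1/2}\Gamma/\sqrt n$, where $\Gamma$ is a $k\times r$ standard Gaussian matrix. The last part of Lemma 1, with $x=1/(L\log N)$, gives
$$
\sigma_k(U_{\rm s}^\top X_T)\ge\rho^{2T}N^{-1/2-o(1)}\tag{16}
$$
with high probability. Lemma 1 also shows that, with high probability, $\|X_0h\|=(1+o(1))\|h\|$ and $w_0,m_0\le\delta$ for all $h\ne0$.

**Step 4: the test.** By (15) and (16), $\operatorname{ran}X_T$ contains a $k$-dimensional subspace whose unit vectors satisfy
$$
\|\Pi_{\rm s}x\|\ge N^{-1/4+\epsilon/4-o(1)},\qquad\|\Pi_-x\|\le(T+1)\delta.
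$$
For these vectors,
$$
x^\top\mathcal Mx\ge\theta\|\Pi_{\rm s}x\|^2-\frac2\theta\|\Pi_-x\|^2\ge N^{-1/2+\epsilon/2-o(1)}.
$$
The subspace lies in $\operatorname{ran}P\oplus\operatorname{ran}Q$. The compression of $\mathcal M$ to that space is the dilation of $P^\top WQ$. By the Courant–Fischer theorem,
$$
\sigma_k(P^\top WQ)\ge N^{-1/2+\epsilon/2-o(1)}>2c_\alpha,
$$
since $c_\alpha=N^{-1/2+o(1)}$.

A union bound gives this conclusion in all modules with $k_\Delta(W_\ell)\ge1$, with probability $1-o(1)$. By Appendix B.4, the test noise has norm at most $c_\alpha$ in every module with probability at least $1-\alpha$. On both events, Weyl's inequality shows that the allocation is correct. ∎

### A.6 Proof of Theorem 1

Algorithm 1 uses $\lceil\max\{1,KL/R\}(T+1)\rceil$ steps. The first statement follows from Theorem 4 with $\alpha=1/\log N$.

For the second, use the priors (2) with $\Delta$ replaced by $\Delta'=(1+\epsilon/4)\Delta$. With probability $1-o(1/L)$, a draw of rank $k\le K$ belongs to $\mathcal W$ and has $k_\Delta(W)=k$. Let $\mathsf e$ be the error of a procedure that uses at most $(1-\epsilon)T_-$ steps. When we study one module, the targets and noise of the other modules form part of the independent seed.

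**Case 1: the first term defines $T_-$.** Set all targets but one to zero. In the remaining module, the rank at each step is at most $R\le2rL$. Since $\log(1+\Delta')\le(1+\epsilon/4)\log(1+\Delta)$, Theorem 3 gives
$$
d_{\rm TV}(\mathbb P_0,\mathbb P_1)\le N^{-3\epsilon/8+o(1)}.
$$
Hence $\mathsf e\ge1/2-o(1)$.

**Case 2: the second term defines $T_-$.** Then $R<KL$, so $r=K$ and $N=n/K$. Draw all targets independently from the rank-$K$ prior. Some module $\ell$ has expected cost at most $(1-\epsilon)K\log n/(2\Delta)$. Put
$$
S=(1-\epsilon/2)\,K\,\frac{\log n}{2\Delta}.
$$
By Markov's inequality, the cost of this module is at most $S$ with probability at least $\epsilon/2$.

Abort the procedure just before this cost would exceed $S$. Let $\mathcal A$ be the event that it finishes and returns $\hat k_\ell=K$. Then $\mathbb P_K(\mathcal A)\ge\epsilon/2-\mathsf e-o(1)$. If module $\ell$ instead has the rank-$(K-1)$ prior, the same output is incorrect, so $\mathbb P_{K-1}(\mathcal A)\le\mathsf e+o(1)$.

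Since $S\le(1-\epsilon/4)K\log n/(2\Delta')$, Theorem 2 yields
$$
\epsilon/2\le\mathsf e+C\sqrt{\mathsf e}+o(1).
$$
Therefore $\mathsf e\ge c\epsilon^2$ for large $N$. ∎

## Appendix B. Proofs of Main Lemmas and Propositions

### B.1 Proof of Lemma 3

**Step 1: separating the large singular values.** For $0\le j\le d\le q$ and measurable $f\ge0$, we claim that
$$
\int_{\mathbb R^{q\times d}}f(XX^\top)\,dX
=c_{j,d}\iint_{\|Z\|<\sigma_j(Y)}f(YY^\top+ZZ^\top)
\prod_{a=1}^j\prod_{b=1}^{d-j}\frac{\sigma_a(Y)^2-\sigma_b(Z)^2}{\sigma_a(Y)}\,dZ\,dY.\tag{17}
$$
Here $Y\in\mathbb R^{q\times j}$, the $d-j$ columns of $Z$ range over $(\operatorname{ran}Y)^\perp$, and $\sigma_0=\infty$. The constant $c_{j,d}$ does not depend on $q$.

To prove this, recall the volume element in singular value coordinates on $\mathbb R^{q\times d}$ [17]. It is
$$
2^{-d}\prod_{a<b}(\sigma_a^2-\sigma_b^2)\prod_a\sigma_a^{q-d}\,d\sigma
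$$
times the invariant volumes on the Stiefel manifold and on $O(d)$. Apply this formula to $X$, $Y$ and $Z$, assigning the largest $j$ singular values to $Y$. The ratio of the singular value densities is the double product in (17). The volume on $d$-frames factors into a $j$-frame and a $(d-j)$-frame in its complement. What remains is
$$
c_{j,d}=\frac{\operatorname{vol}O(d)}{\operatorname{vol}O(j)\operatorname{vol}O(d-j)}.
$$

**Step 2: finding a gap.** Put $\kappa=2\sqrt{k+1}$ and $t_i=\kappa^ic\beta^{-1/4}$. Choose $c$ so that $\beta(k+1)^2t_k^4\le2$. If $\sigma_k(X_k)\le t_0$, then one of the $k$ intervals $(t_i,t_{i+1}]$, $0\le i<k$, contains no singular value. The event in the lemma is therefore covered by the $k^2$ events
$$
\sigma_j(X_k)>\kappa t_i,\qquad\sigma_{j+1}(X_k)\le t_i,\qquad0\le i,j<k.\tag{18}
$$
Fix one of them and write $t=t_i$.

**Step 3: factorization.** For $d\in\{k-1,k,k+1\}$, let $\Omega_d$ be the part of the domain in (17) where $\sigma_j(Y)>\kappa t$ and every column $z_b$ of $Z$ has norm at most $t$. On $\Omega_d$ we have $\|Z\|\le\sigma_j(Y)/2$. The double product in (17) is then within constant factors of $\det(Y^\top Y)^{(d-j)/2}$. By Taylor's theorem,
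$$
\Big|\Phi(YY^\top+ZZ^\top)-\Phi(YY^\top)-\sum_bz_b^\top\nabla\Phi(YY^\top)z_b\Big|\le\tfrac12\beta(k+1)^2t^4\le1.
$$
The Gaussian density also factors over $Y$ and the columns of $Z$. Hence the contribution of $\Omega_d$ to $\Lambda_d$ is within constant factors of
$$
I_d=\int_{\sigma_j(Y)>\kappa t}\psi(Y)^{d-j}e^{\Phi(YY^\top)}\,\gamma(dY),
$$
where $\gamma$ is standard Gaussian measure and
$$
\psi(Y)=(2\pi)^{-q/2}\det(Y^\top Y)^{1/2}
\int_{z\perp\operatorname{ran}Y,\ \|z\|\le t}e^{z^\top\nabla\Phi(YY^\top)z-\|z\|^2/2}\,dz.
$$
All these constants depend only on $k$. By Cauchy–Schwarz,
$$
I_k^2\le I_{k-1}I_{k+1}\le C\Lambda_{k-1}\Lambda_{k+1}.
$$
The event (18) corresponds to a subset of $\Omega_k$. Summing over $i$ and $j$ completes the proof. ∎

### B.2 Proof of Lemma 4

Symmetry follows by complex conjugation and multiplication by $\mathrm i$. Let $h_1,\dots,h_k$ be the eigenvalues of $H_1^{-1/2}H_2H_1^{-1/2}$. Then
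$$
\mathcal D(H_1,H_2)=\det H_1\prod_a|h_a+\mathrm i|.
$$
The comparison with $\det(H_1+H_2)$ follows from $1+h\le\sqrt2\,|h+\mathrm i|$.

The rank-one update multiplies $\mathcal D$ by
$$
\big|1+\nu w^\top(H_2+\mathrm iH_1)^{-1}w\big|=\Big|1+\nu\sum_a\frac{\omega_a}{h_a+\mathrm i}\Big|,
$$
where $\omega_a\ge0$ and $\sum_a\omega_a=w^\top H_1^{-1}w\le1$. The number inside the modulus is a convex combination of $1$ and the ratios $(h_a+\nu+\mathrm i)/(h_a+\mathrm i)$. Each ratio has modulus at most $e^{\nu/2}$, because
$$
\frac d{dh}\log|h+\mathrm i|=\frac h{1+h^2}\le\frac12.\qquad∎
$$

### B.3 Proof of Proposition 1

Use split queries and write $W=\theta uv^\top/n$. Given $v$ and the first $t$ steps, $u$ is Gaussian. Call its mean $\hat u_t$. Its covariance is $(I+\mathcal J_t)^{-1}$, where
$$
\mathcal J_t=\frac\Delta n\sum_{s\le t}\big(\|Q_s^\top v\|^2I+\|v\|^2P_sP_s^\top\big).
$$
Consequently,
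$$
\mathbb E\|\hat u_t\|^2=n-\mathbb E\operatorname{tr}(I+\mathcal J_t)^{-1}\le\mathbb E\operatorname{tr}\mathcal J_t,
\qquad
\mathbb E\|P_{t+1}^\top u\|^2\le\mathbb E\|\hat u_t\|^2+r.
$$
Define $\hat v_t$ symmetrically, and put $e_t=\mathbb E(\|\hat u_t\|^2+\|\hat v_t\|^2)$. These inequalities give $e_t\le\Delta\sum_{s<t}(e_s+4r)$, so $e_T\le4r(1+\Delta)^T$. Finally,
$$
\mathbb E\langle\widehat W,W\rangle=\frac\theta n\,\mathbb E\big[\hat u_T^\top\widehat Wv\big]\le\theta\sqrt{e_T/n}.\qquad∎
$$

### B.4 Proof of Proposition 2

Given the past, $P_\ell^\top Z_\ell Q_\ell$ has independent $\mathcal N(0,1/n)$ entries and at most $r$ rows and columns. By Lemma 1, its norm exceeds $c_\alpha$ with probability at most $\alpha/L$. With probability at least $1-\alpha$, this happens in no module.

The matrix $P_\ell^\top W_\ell Q_\ell$ has rank at most $\operatorname{rank}W_\ell$. On the event above, Weyl's inequality therefore gives $\hat k_\ell\le\operatorname{rank}W_\ell$ for every $\ell$. ∎
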